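\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Forecast the Unseen: Approximating the Optimal AoI in Collaborative Perception from a Simulator of Arbitrarily Correlated Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In collaborative perception (CP), a base station broadcasts $K$ areas per slot to vehicles that cannot currently see them. The known age-of-information (AoI) guarantee for this problem is a factor of two under a mean-field assumption. We study how close a polynomial-time scheduler can come to the best causal policy when blind spells and feedback have an \emph{arbitrary} joint law. We assume reliable broadcasts that affect neither the traffic nor the feedback, and a simulator that samples both given the feedback so far. We propose Layered Max-Weight (LayMW), a stack of Max-Weight rules whose depth depends only on the accuracy $\epsilon$. For fixed $\epsilon$, it runs in polynomial time. Up to an arbitrarily small additive term, its AoI is within a factor $1+\epsilon+\kappa_K$ of optimal, where $\kappa_K=\sqrt{2/(\pi K)}+2/K$, and it attains a fraction $1-\epsilon-\kappa_K$ of the optimal AoI reduction. For every $K\ge2$, a relative loss of order $1/\sqrt K$ is unavoidable in both objectives unless $\mathrm{NP}\subseteq\mathrm{BPP}$. When complete visibility reports arrive with a fixed delay, a learned model can replace the simulator. Over $T$ slots this adds an arbitrarily small cost per slot and a term $\mathcal O(\sqrt{TD})$, where $D$ is the model's cumulative relative entropy.
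\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} autonomous vehicle cannot see behind a truck or around a corner, but a roadside sensor often can. In infrastructure-assisted collaborative perception (CP), a base station (BS) watches a region divided into $B$ areas and broadcasts $K$ of them in each slot. Ma \textit{et al.}~\cite{ma} recently observed that such a system departs from the classical age-of-information (AoI) setting. A vehicle's information about an area ages only during a \emph{blind spell}, an interval in which the vehicle needs the area and cannot sense it. For this model they proposed the LocMW policy, which works from delayed reports and learns its parameters online.

The distance to the true optimum remains open. LocMW is proved to match the best stationary randomized policy. That benchmark is proved to be within a factor of two of optimal under a mean-field assumption, which requires the variance of the predicted demand to vanish. Yet feedback matters precisely when demand fluctuates. Suppose that $K=1$ and one vehicle at a time is blind to a uniformly random area for a very long spell. Feedback keeps the mean age near $1$, whereas every stationary randomized policy leaves it at about $B$ or more. At the other extreme, when spells are short, even a silent BS is within a factor of two of optimal. A useful guarantee must therefore also control the AoI \emph{reduction} due to broadcasting.

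Realistic demand raises two further difficulties. First, one platoon or one traffic light creates blind spells in many areas and over many slots. The state of the system is then a posterior over the whole scene, and the problem does not split into independent areas. Second, crowd sizes and spell lengths may differ by orders of magnitude, so an error that is small on the largest scale can exceed the entire optimal cost. We are led to two questions:
\begin{itemize}
\item \textbf{Q1.} \textit{How close to the best causal policy can a polynomial-time scheduler come when blind spells and feedback have an arbitrary joint law?}
\item \textbf{Q2.} \textit{How much is lost when this law must be learned from delayed reports?}
\end{itemize}

We answer both for reliable broadcasts that do not influence the traffic or the feedback. Let $J^*$ be the expected sum AoI of the best causal policy, and let $J^{\emptyset}$ be that of a silent BS. Given a conditional simulator and any $\epsilon,\delta\in(0,1)$, our Layered Max-Weight (LayMW) policy achieves
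\begin{equation}\label{eq:main}
J\le J^*+(\kappa_K+\epsilon)\min\{J^*,\,J^{\emptyset}-J^*\}+\delta,
\end{equation}
where
\begin{equation}\label{eq:kappa}
\kappa_K\triangleq\sqrt{\frac{2}{\pi K}}+\frac2K .
\end{equation}
Its running time is polynomial for each fixed $\epsilon$. No independence, stationarity, Markov or mean-field property is needed. The factor $1+\kappa_K$ is below $2$ for $K\ge4$, and below $1.33$ for $K=16$.

Our contributions are the following.
\begin{itemize}
\item We prove that $\mathcal O(\epsilon^{-2}\log(2/\epsilon))$ Max-Weight rules, each driven by a forecast of one number per area, solve a convex relaxation of the problem to relative accuracy $\epsilon$. This depth is independent of the number of areas, the horizon and the traffic law. An online rounding scheme then gives \eqref{eq:main}.
\item We prove that the order $1/\sqrt K$ in \eqref{eq:main} is optimal. For every $K\ge2$, no polynomial-time policy guarantees $J\le J^*+cJ^{\emptyset}/\sqrt K$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, where $c>0$ is an absolute constant.
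\item For complete reports with a fixed delay, we extend the guarantee to unbounded horizons and learned models, with $\delta$ now charged per slot. The additional loss is controlled by the model's cumulative relative entropy, and no excitation or identifiability condition is required.
\end{itemize}
These results concern what is achievable in polynomial time. The degree of the polynomial is large, and we report no experiments.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} states the problem. Section~\ref{sec:char} develops the relaxation. Sections~\ref{sec:lower} and~\ref{sec:round} give the lower bound and the rounding scheme. Section~\ref{sec:policy} presents and analyzes LayMW, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{Age of Information}
Kadota \textit{et al.}~\cite{kadota} analyzed randomized, Max-Weight and Whittle-index policies for a fixed set of receivers. Guha \textit{et al.}~\cite{guha} gave constant-factor policies for a class of partially observable restless bandits, using a relaxation that separates over independent arms. Beyond stationary models, Banerjee \textit{et al.}~\cite{banerjee} studied adversarial channels, for which the competitive ratio grows with the number of users. Tripathi and Modiano~\cite{tripathi} obtained regret bounds for AoI costs that change between epochs. These models do not include receivers that refresh themselves at correlated, hidden times.

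\subsection{Collaborative Perception}
Where2comm~\cite{hu} saves bandwidth by selecting spatial regions, and Zhu \textit{et al.}~\cite{zhu} schedule regions for timeliness. The closest work is that of Ma \textit{et al.}~\cite{ma}. We take from it the AoI dynamics, the bandwidth constraint and the AoI-reduction objective. We replace its autoregressive demand by an arbitrary law, and its randomized benchmark by the optimal causal policy.

\subsection{Stochastic Optimization with a Simulator}
Swamy and Shmoys~\cite{swamy} approximate multistage programs with a constant number of stages. For long horizons, nested simulation of constant depth was developed for optimal stopping by Chen and Goldberg~\cite{chen}, for packing by Cetin \textit{et al.}~\cite{cetin}, and for convex programs by Zhang and Jaillet~\cite{zhang}. We use the same device to evaluate our indices. The last two works obtain an additive error $\epsilon T$ when the per-stage parameters are bounded. Here the effect of one broadcast grows with the crowd size and the spell length, so their bounds do not give a constant depth at a fixed relative error. Obtaining such a depth is our main technical step.

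Several other ingredients have known origins. Our layers combine conditional-gradient averaging~\cite{fw} with locally greedy selection~\cite{fnw}, and stacked greedy rules appear in submodular maximization~\cite{streeter}. The first layer adapts the greedy argument for $L_2$ load balancing~\cite{awerbuch}. Rounding with a random offset is standard in broadcast scheduling~\cite{bansal}. Set splitting has been used to prove square-root hardness for discrepancy problems~\cite{cnn,spielman}.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System Model}
There are $B$ areas and $T$ slots. In slot $t$, the BS chooses $u(t)\in\{0,1\}^B$ with $\sum_bu_b(t)\le K$, where $K\le B$. A broadcast of area $b$ reaches every user that needs it.

\textbf{Blind Spells.} The \emph{traffic} is a random finite collection of spells. Spell $i$ consists of an area $b_i$ and an interval of slots $I_i=[r_i,e_i]\subseteq[1,T]$. At most $N_{\max}$ spells of one area are active in one slot. As in~\cite{ma}, the AoI satisfies $a_i(r_i)=1$ and
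\begin{equation}
a_i(t+1)=\bigl(1-u_{b_i}(t)\bigr)a_i(t)+1,\quad r_i\le t<e_i,
\end{equation}
and it is zero outside $I_i$.

\textbf{Feedback.} Before choosing $u(t)$, the BS receives a symbol $Y_t$ from a finite alphabet. It may carry delayed, noisy or incomplete reports, or side information such as planned routes.

\begin{assumption}[Exogeneity]\label{ass:exo}
The traffic and the feedback are drawn from a joint law $\mathbb P$ and are not affected by the broadcasts.
\end{assumption}

Assumption~\ref{ass:exo} holds throughout, and $\mathbb P$ is otherwise arbitrary. To recover the setting of~\cite{ma}, let $Y_t$ contain the users' visibility reports for slot $t-d$. The delayed demand and aggregate AoI used there are functions of these reports and of past decisions, so our benchmark includes all policies considered there. A BS that receives only aggregate AoI values has action-dependent feedback and is not covered.

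\textbf{Simulator.} A \emph{simulator} takes $Y_1,\dots,Y_t$ and returns a sample of the whole traffic and the remaining feedback from their conditional law. We count a call as one step.

\subsection{Problem Formulation}
A policy $\pi$ chooses $u(t)$ from $Y_1,\dots,Y_t$ and private random bits. The problem is
\begin{equation}
J^*\triangleq\min_\pi J(\pi),\qquad J(\pi)\triangleq\E\sum_i\sum_{t\in I_i}a_i(t).
\end{equation}
The minimum is attained by a deterministic policy $u^*$. Let $J^{\emptyset}$ be the cost of never broadcasting. Minimizing $J$ is equivalent to maximizing the AoI reduction $J^{\emptyset}-J$, but approximation ratios for the two objectives are not equivalent. To treat both, we measure errors against
\begin{equation}
V^*\triangleq\min\{J^*,\,J^{\emptyset}-J^*\}.
\end{equation}
If $J\le J^*+\alpha V^*$, then $J\le(1+\alpha)J^*$ and $J^{\emptyset}-J\ge(1-\alpha)(J^{\emptyset}-J^*)$.

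\section{Characterization of the Sum AoI}\label{sec:char}
This section writes the sum AoI as a covering cost and relaxes it to a convex function.

\subsection{AoI as a Count of Windows}
A \emph{window} is a triple $w=(i,s,t)$ with $r_i\le s\le t\le e_i$. For a nonnegative array $x=(x_b(\tau))$, define
\begin{equation}
x(w)\triangleq\sum_{\tau=s}^{t-1}x_{b_i}(\tau).
\end{equation}
For a binary array $y$, let $P_m(y)$ be the number of windows with $y(w)=m$.

\begin{lemma}\label{lem:windows}
For every traffic realization and binary array $y$, the sum AoI under broadcasts $y$ equals $P_0(y)$. Moreover, $P_m(y)\le2P_0(y)$ for every $m\ge1$.
\end{lemma}

\begin{IEEEproof}
The age $a_i(t)$ is the number of $s\in[r_i,t]$ with no broadcast of $b_i$ in $[s,t-1]$. This proves the first claim. For the second, fix a spell $i$, and let $g_j$ count the slots $t\in I_i$ with $\sum_{\tau<t}y_{b_i}(\tau)=j$. The spell contributes $\sum_jg_j(g_j+1)/2$ to $P_0$, and it contributes $\sum_jg_jg_{j+m}\le\sum_jg_j^2$ to $P_m$.
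\end{IEEEproof}

In particular, $J^{\emptyset}$ is the expected number of windows.

\subsection{Problem Transformation}
A \emph{fractional policy} chooses $x(t)\in[0,1]^B$ with $\sum_bx_b(t)\le K$ from $Y_1,\dots,Y_t$ and private bits. With $\chi(z)\triangleq\min\{z,1\}\mathbf 1\{z\le2\}$, define
\begin{equation}
F(x)\triangleq\E\sum_w\bigl(1-x(w)\bigr)^+,\quad X(x)\triangleq\E\sum_w\chi\bigl(x(w)\bigr).
\end{equation}
By Lemma~\ref{lem:windows}, $F$ agrees with $J$ on binary policies. Draw independent offsets $U_b$, uniform on $[0,1)$, and define the \emph{requests}
\begin{equation}\label{eq:requests}
y_b(t)\triangleq\Bigl\lfloor U_b+\sum_{\tau\le t}x_b(\tau)\Bigr\rfloor-\Bigl\lfloor U_b+\sum_{\tau<t}x_b(\tau)\Bigr\rfloor .
\end{equation}
They are binary and causal, but they may exceed the bandwidth.

\begin{proposition}\label{prop:relax}
Every fractional policy satisfies $\E P_0(y)=F(x)$ and
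\begin{equation}\label{eq:X}
X(x)\le\min\{5F(x),\,J^{\emptyset}-F(x)\}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Fix the traffic and $x$. By telescoping, $y(w)$ lies in $\{\lfloor x(w)\rfloor,\lceil x(w)\rceil\}$ and has mean $x(w)$. Hence $\Pr\{y(w)=0\}=(1-x(w))^+$, which gives the identity. If $x(w)\le2$, then $y(w)\le2$. Lemma~\ref{lem:windows} therefore gives $X(x)\le\E[P_0+P_1+P_2]\le5F(x)$. The other bound follows from $\chi(z)\le1-(1-z)^+$.
\end{IEEEproof}

\textbf{Insights:} \textit{The smoothing and step-size errors below are all multiples of $X(x)$. By \eqref{eq:X}, they can be charged to either objective, whatever the crowd sizes and spell lengths.}

\section{Lower Bound for Polynomial-Time Policies}\label{sec:lower}
We first identify the accuracy that an efficient policy can aim for.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ with the following property. Fix any $K\ge2$. Suppose that a policy with simulator access runs in time polynomial in $B$, $T$ and $N_{\max}$, and satisfies
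\begin{equation}\label{eq:hard}
J\le J^*+cJ^{\emptyset}/\sqrt K
\end{equation}
on all instances. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if attention is restricted to instances with $V^*\ge1$ in which the BS observes the traffic without delay.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:hard}.
\end{IEEEproof}

Since $J^{\emptyset}$ dominates both $J^*$ and $J^{\emptyset}-J^*$, the theorem applies to each objective separately.

\section{Randomized Rounding Policy}\label{sec:round}
Given a fractional policy $x$, the policy $\pi_x$ generates the requests \eqref{eq:requests}. If a slot has at most $K$ requests, it broadcasts all of them. Otherwise it broadcasts a uniformly random subset of size $K$ and discards the rest. The offsets and these random choices are never fed back to $x$.

\begin{theorem}\label{thm:round}
Every fractional policy satisfies $J(\pi_x)\le(1+\kappa_K)F(x)$. If $F(x)\le J^*+\eta$ with $\eta\ge0$, then
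\begin{equation}\label{eq:round}
J(\pi_x)\le J^*+\kappa_KV^*+4\eta .
\end{equation}
\end{theorem}

\begin{IEEEproof}
We use a theorem of Hoeffding~\cite[Thm.~4]{hoeffding}: if $S'$ is a sum of $n$ independent Bernoulli variables and $\E S'=\mu$, then $\Pr\{S'>j\}\le\Pr\{\mathrm{Bin}(n,\mu/n)>j\}$ for every integer $j\ge\mu$. Padding with zero variables and letting $n\to\infty$ shows that, when $\mu\le K$, the variable $(S'-K)^+$ is stochastically dominated by $(\mathrm{Poi}(K)-K)^+$. Put
\[
Z\triangleq1+(\mathrm{Poi}(K)-K)^+,\qquad p_m\triangleq\E\Bigl[\Bigl(\frac{Z}{K+Z}\Bigr)^m\Bigr].
\]

Condition on the traffic and $x$. Fix a window $w$ of area $b$, and condition also on $U_b$. This determines the slots $\tau_1,\dots,\tau_m$ of its $m=y(w)$ requests. Suppose $m\ge1$, and let $S_j$ be the total number of requests in slot $\tau_j$. Given all offsets, these $m$ requests are discarded independently, with probabilities $(1-K/S_j)^+$.

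Each $S_j-1$ is a sum of independent Bernoulli variables with total mean at most $K$. Thus $(S_j-K)^+$ is dominated by $Z$, and $(1-K/S_j)^+$ is dominated by $Z/(K+Z)$. The $S_j$ may be dependent, but H\"older's inequality gives
\[
\E\prod_{j=1}^m(1-K/S_j)^+\le p_m .
\]
Summing over windows and using Proposition~\ref{prop:relax},
\begin{equation}\label{eq:loss}
J(\pi_x)\le F(x)+\sum_{m\ge1}p_m\,\E P_m(y).
\end{equation}
By the geometric series and Stirling's bound,
\[
\sum_{m\ge1}p_m=\frac{\E Z}{K}=\frac1K+\frac{K^Ke^{-K}}{K!}\le\frac{\kappa_K}2 .
\]
Lemma~\ref{lem:windows} now gives the first claim. As $\kappa_K<3$, it follows that $J(\pi_x)\le J^*+\kappa_KJ^*+4\eta$.

On the other hand, $p_m\le p_1\le\min\{1,\kappa_K\}$ and $\sum_{m\ge1}\E P_m(y)=J^{\emptyset}-F(x)$. Hence \eqref{eq:loss} also gives
\begin{align*}
J(\pi_x)&\le(1-p_1)F(x)+p_1J^{\emptyset}\\
&\le J^*+\kappa_K(J^{\emptyset}-J^*)+\eta .
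\end{align*}
The two bounds together prove \eqref{eq:round}.
\end{IEEEproof}

When ages are long, several slots can be pooled, which helps even for $K=1$.

\begin{proposition}\label{prop:block}
Let $\mathcal N\triangleq\E\sum_i|I_i|$. For every integer $h\ge1$, a fractional policy $x$ can be rounded online to a policy with $J\le(1+\kappa_{Kh})F(x)+6h\mathcal N$.
\end{proposition}

\begin{IEEEproof}
Divide time into blocks of $h$ slots, and keep only the first request of each area in each block. This raises each age by at most $h$. In a block with more than $Kh$ remaining requests, keep a uniformly random $Kh$ of them. Given $x$, the block indicators are independent across areas and have total mean at most $Kh$. The preceding proof, with blocks in place of slots, bounds the resulting cost by $(1+\kappa_{Kh})(F(x)+h\mathcal N)$.

Transmit the surviving requests during the next block, $K$ per slot. The age at $t$ is then at most $2h$ plus the unpostponed age at $t-2h$, so the cost grows by at most $2h\mathcal N$. Finally, $1+\kappa_{Kh}<4$.
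\end{IEEEproof}

\section{Layered Max-Weight Policy}\label{sec:policy}
It remains to find a fractional policy with $F(x)$ close to $J^*$. The relaxation has one decision vector for every feedback history, so it cannot be written down. LayMW computes only the decisions that it needs.

\subsection{The LayMW Framework}
Given $\epsilon\in(0,1)$, set
\[
\sigma=\frac{\epsilon}{400},\quad\gamma=\sigma^2,\quad q=1-\gamma,\quad L=\Bigl\lceil\frac3\gamma\ln\frac1\sigma\Bigr\rceil,
\]
and smooth the window cost to
\begin{equation}
\phi(z)\triangleq\begin{cases}(1+\sigma-z)^2/(4\sigma),&|z-1|\le\sigma,\\(1-z)^+,&\text{otherwise}.\end{cases}
\end{equation}
This function is convex, nonincreasing and $1$-Lipschitz, and $\phi'$ is $1/(2\sigma)$-Lipschitz.

The policy maintains layers $k=0,\dots,L$. Layer $k$ produces a virtual binary schedule $v^k$, and these are averaged into fractional policies:
\begin{equation}\label{eq:mix}
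x^0=v^0,\qquad x^k=qx^{k-1}+\gamma v^k .
\end{equation}
In every slot, Steps 1 and 2 are run for $k=0,\dots,L$ in order, followed by Step 3.

\textbf{\textit{Step 1. Forecasting:}} Each layer has a \emph{label} $\Lambda^k(t)\in\mathbb R^B$, which the BS does not know at slot $t$. For layer $0$,
\begin{equation}
\Lambda^0_b(t)\triangleq\sum_{i:\,b_i=b}a_i^0(t)^2,
\end{equation}
where $a_i^0$ is the age under $v^0$. For $k\ge1$, a window $w=(i,s,t')$ and $s\le t\le t'$, let
\[
z^k_t(w)\triangleq q\,x^{k-1}(w)+\gamma\sum_{\tau=s}^{t-1}v^k_{b_i}(\tau).
\]
The label is the marginal saving from selecting $b$ now:
\begin{equation}\label{eq:label}
\Lambda^k_b(t)\triangleq\frac1\gamma\sum_{w}\Bigl[\phi\bigl(z^k_t(w)\bigr)-\phi\bigl(z^k_t(w)+\gamma\bigr)\Bigr],
\end{equation}
where the sum is over windows $(i,s,t')$ with $b_i=b$ and $s\le t<t'$. All label entries lie in $[0,N_{\max}T^2]$.

Let $\mathcal G_t$ be generated by $Y_1,\dots,Y_t$ and the random bits used by the layers through slot $t$. The BS forms a nonnegative, $\mathcal G_t$-measurable forecast $\hat W^k(t)$ of
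\[
W^k(t)\triangleq\E[\Lambda^k(t)\mid\mathcal G_t].
\]

\textbf{\textit{Step 2. Max-Weight Selection:}} The vector $v^k(t)$ selects the $K$ areas with the largest $\hat W^k_b(t)$, and $x^k(t)$ follows from \eqref{eq:mix}.

\textbf{\textit{Step 3. Broadcasting:}} The BS applies the rounding policy of Theorem~\ref{thm:round} to $x^L$.

\begin{remark}
The label \eqref{eq:label} involves the future decisions of lower layers, but only the past decisions of layer $k$. No layer needs to anticipate itself, so there is no fixed-point equation to solve.
\end{remark}

\noindent\textbf{Computational Complexity.} Given the forecasts, a slot takes $\mathcal O(LB\log B)$ operations. They may come from any source, such as a regression model trained on replayed traces. With a simulator, we take $\hat W^k(t)$ to be the mean of $M$ \emph{rollouts}. A rollout draws one simulator sample, continues layers $0,\dots,k-1$ over slots $t+1,\dots,T$ with fresh bits, and evaluates $\Lambda^k(t)$. Let $c_k$ bound the time to run layers $0,\dots,k$ for one slot, with $c_{-1}=0$. Then
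\[
c_k\le(1+MT)c_{k-1}+M\operatorname{poly}(B,T,N_{\max}),
\]
and so
\begin{equation}\label{eq:time}
c_L\le(1+MT)^{L+1}\operatorname{poly}(B,T,N_{\max}).
\end{equation}

\subsection{Performance Guarantee}
The forecasts enter the analysis only through
\begin{equation}
\mathcal E\triangleq2K\max_{0\le k\le L}\sum_{t=1}^T\E\bigl\|\hat W^k(t)-W^k(t)\bigr\|_\infty .
\end{equation}
Indeed, $\langle\hat W^k(t),u^*(t)\rangle\le\langle\hat W^k(t),v^k(t)\rangle$ by Step 2. Both $u^*(t)$ and $v^k(t)$ are $\mathcal G_t$-measurable and have at most $K$ ones. Replacing $\hat W^k$ by $W^k$ and then $W^k$ by $\Lambda^k$ gives
\begin{equation}\label{eq:mw}
\sum_t\E\langle\Lambda^k(t),u^*(t)\rangle\le\sum_t\E\langle\Lambda^k(t),v^k(t)\rangle+\mathcal E .
\end{equation}

The first layer already achieves a constant factor. This is what keeps $L$ independent of $T$.

\begin{lemma}\label{lem:warm}
The first layer satisfies $J(v^0)\le6J^*+\mathcal E/2$.
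\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:warm}.
\end{IEEEproof}

\begin{proposition}\label{prop:layers}
The last layer satisfies $F(x^L)\le J^*+47\sigma V^*+3\mathcal E$.
\end{proposition}

\begin{IEEEproof}
Let $\Phi(x)\triangleq\E\sum_w\phi(x(w))$. Our potential is the cost of the \emph{shrunken} policy, $\Psi_k\triangleq\Phi(qx^k)$.

\textit{Scalar bounds.} The difference $\phi(z)-(1-z)^+$ lies in $[0,\sigma/4]$ and vanishes for $|z-1|\ge\sigma$. The difference $\phi(qz)-\phi(z)$ lies in $[0,\gamma z]$ and vanishes for $z>2$. Both are therefore at most $\sigma\chi(z)$, and
\begin{equation}\label{eq:sandwich}
\begin{aligned}
F(x)&\le\Phi(x)\le F(x)+\sigma X(x),\\
\Phi(x)&\le\Phi(qx)\le\Phi(x)+\sigma X(x).
\end{aligned}
\end{equation}
By the mean value theorem, each of $\phi(qz)-\phi(z)$ and $q[\phi(z)-\phi(z/q)]$ equals $\gamma z|\phi'(\xi)|$ for some $\xi\in[qz,z/q]$. This interval has length at most $2\gamma z/q$, so the two quantities differ by at most $\gamma\sigma z^2/q$. Both vanish for $z\ge1.1$. Their difference is thus at most $2\gamma\sigma\chi(z)$.

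For $m\ge0$, convexity gives $\phi(z+\gamma m)\le q\phi(z/q)+\gamma\phi(m)$. It follows that
\begin{equation}\label{eq:scalar}
\begin{aligned}
\phi(z)-\phi(z+\gamma m)\ge{}&\phi(qz)-\phi(z)\\
&+\gamma[\phi(z)-\phi(m)]-2\gamma\sigma\chi(z).
\end{aligned}
\end{equation}

\textit{One layer.} Fix $k\ge1$. Along a window $w$, the value $z^k_t(w)$ rises from $qx^{k-1}(w)$ to $x^k(w)$, in one step of size $\gamma$ for each selection by $v^k$. Telescoping gives
\begin{equation}\label{eq:own}
\gamma\sum_t\E\langle\Lambda^k(t),v^k(t)\rangle=\Psi_{k-1}-\Phi(x^k).
\end{equation}
Now put $z=x^k(w)$ and $m=u^*(w)$. Since $z^k_t(w)\le z$ and $\phi$ is convex, the window contributes at least
\[
m[\phi(z)-\phi(z+\gamma)]\ge\phi(z)-\phi(z+\gamma m)
\]
to $\gamma\sum_t\langle\Lambda^k(t),u^*(t)\rangle$. By \eqref{eq:scalar},
\begin{equation}\label{eq:opt}
\begin{aligned}
\gamma\sum_t&\E\langle\Lambda^k(t),u^*(t)\rangle\ge\Psi_k-\Phi(x^k)\\
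&+\gamma[\Phi(x^k)-\Phi(u^*)]-2\gamma\sigma X(x^k).
\end{aligned}
\end{equation}
Insert \eqref{eq:own} and \eqref{eq:opt} into \eqref{eq:mw}. By \eqref{eq:sandwich}, $\Phi(x^k)\ge\Psi_k-\sigma X(x^k)$ and $\Phi(u^*)\le J^*+\sigma X(u^*)$. With $\Delta_k\triangleq\Psi_k-J^*$, we obtain
\begin{equation}\label{eq:rec}
(1+\gamma)\Delta_k\le\Delta_{k-1}+\gamma\sigma\bigl[3X(x^k)+X(u^*)\bigr]+\gamma\mathcal E .
\end{equation}

\textit{Contraction.} By \eqref{eq:X}, $X(u^*)\le5V^*$. Suppose that $\Delta_k>0$. Then \eqref{eq:X} and \eqref{eq:sandwich} give $X(x^k)\le5(J^*+\Delta_k)$, and also
\[
X(x^k)\le J^{\emptyset}-F(x^k)\le J^{\emptyset}-J^*+2\sigma X(x^k).
\]
Hence $X(x^k)\le5(V^*+\Delta_k)$. Since $15\sigma\le1/2$, \eqref{eq:rec} yields
\[
(1+\gamma/2)\Delta_k^+\le\Delta_{k-1}^++\gamma(20\sigma V^*+\mathcal E).
\]
This also holds trivially when $\Delta_k\le0$. As $(1+\gamma/2)^{-L}\le\sigma$, iteration gives
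\[
\Delta_L^+\le\sigma\Delta_0^++40\sigma V^*+2\mathcal E .
\]
Finally, $\Psi_0\le(1+10\sigma)J(v^0)\le8J^*+\mathcal E$ by \eqref{eq:X}, \eqref{eq:sandwich} and Lemma~\ref{lem:warm}. Also $\Psi_0\le J^{\emptyset}$, because $\phi\le1$. Thus $\Delta_0^+\le7V^*+\mathcal E$, and $F(x^L)\le\Psi_L$ completes the proof.
\end{IEEEproof}

We can now answer Q1.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:exo}, for every law $\mathbb P$ and any forecasts, LayMW satisfies
\begin{equation}
J\le J^*+(\kappa_K+\epsilon)V^*+12\,\mathcal E .
\end{equation}
Given a simulator and $\delta\in(0,1)$, it satisfies \eqref{eq:main} and runs in time
\begin{equation}
\bigl(2BTN_{\max}/\delta\bigr)^{\mathcal O(\epsilon^{-2}\log(2/\epsilon))}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The first claim follows from Proposition~\ref{prop:layers} and \eqref{eq:round}, since $188\sigma\le\epsilon$.

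For the second, consider the moment when layer $k$ starts its work in slot $t$. Given what has been observed and computed so far, $\Lambda^k(t)$ is a fixed function of the traffic, the future feedback and the future bits of lower layers. The other bits drawn in slot $t$ are independent of these arguments and do not enter this function. By Assumption~\ref{ass:exo}, a rollout samples the arguments from their conditional law. The rollouts are therefore conditionally independent with mean $W^k(t)$. Bounding $\|\cdot\|_\infty$ by $\|\cdot\|_2$ gives
\begin{equation}\label{eq:mc}
\E\|\hat W^k(t)-W^k(t)\|_\infty\le N_{\max}T^2\sqrt{B/M}.
\end{equation}
The choice $M=\lceil B(24KN_{\max}T^3/\delta)^2\rceil$ makes $12\mathcal E\le\delta$, and \eqref{eq:time} gives the running time.
\end{IEEEproof}

\begin{remark}
Take $\epsilon=\delta=1/\sqrt K$ for fixed $K\ge2$, and consider instances with $V^*\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Theorems~\ref{thm:hard} and~\ref{thm:main} show that the best relative loss achievable in polynomial time is $\Theta(1/\sqrt K)$ for both objectives. For the sum AoI, a substantial loss also requires short ages. Let $\bar a=J^*/\mathcal N$ be the optimal mean age. Using Proposition~\ref{prop:block} in Step 3 with $h=\lceil\bar a^{2/3}\rceil$ gives $J\le(1+\epsilon+\mathcal O(\bar a^{-1/3}))J^*+\delta$ for every $K$, including $K=1$.
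\end{remark}

We turn to Q2. Traffic and feedback now continue indefinitely, and $J_T$, $J_T^*$ and $V_T^*$ refer to the first $T$ slots.

\begin{assumption}[Complete Delayed Reports]\label{ass:delay}
The traffic through slot $t$ is a known function of $Y_1,\dots,Y_{t+d}$, for a fixed $d\ge0$. For every feedback sequence, this traffic respects the bound $N_{\max}$.
\end{assumption}

The BS does not know $\mathbb P$. It samples future feedback from a sequential model $\mathbb Q$, which may adapt to the history. Let $D_n$ be the relative entropy of the law of $(Y_1,\dots,Y_n)$ under $\mathbb P$ with respect to its law under $\mathbb Q$. Set
\[
\ell=\lceil B/\sigma\rceil,\qquad H=\lceil8BN_{\max}\ell^2/\delta\rceil .
\]
\emph{Framed LayMW} runs Steps 1 and 2 separately in frames of $H$ slots. Spells are clipped to the frame, and all rollouts are drawn from $\mathbb Q$. Step 3 rounds $\bar x=(1-\sigma)x^L+\sigma K/B$.

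\begin{theorem}\label{thm:learn}
Let $\epsilon,\delta\in(0,1)$. Under Assumptions~\ref{ass:exo} and~\ref{ass:delay}, framed LayMW satisfies, for every multiple $T$ of $H$,
\begin{equation}\label{eq:learn}
\begin{aligned}
J_T\le{}&J_T^*+(\kappa_K+\epsilon)V_T^*+\delta T\\
&+34KN_{\max}H^2\sqrt{(H+d)\,T\,D_{T+H+d}} .
\end{aligned}
\end{equation}
For fixed $\epsilon$, its number of steps per slot is polynomial in $B$, $N_{\max}$ and $1/\delta$, and does not depend on $T$. A draw from $\mathbb Q$ counts as one step.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:learn}.
\end{IEEEproof}

If $D_n=o(n)$, the time-average sum AoI is thus at most $1+\kappa_K+\epsilon$ times its optimum, plus $\delta$. For example, if $\mathbb Q$ is a Bayesian mixture that gives prior weight $p>0$ to $\mathbb P$, then $D_n\le\ln(1/p)$, and the last term of \eqref{eq:learn} is $\mathcal O(\sqrt T)$. If the feedback is an unknown finite-state Markov chain, the Krichevsky--Trofimov predictor~\cite{kt} has $D_n=\mathcal O(\log n)$, with a constant that depends on the number of states.

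\section{Conclusion}\label{sec:conclusion}
We have shown that AoI scheduling for CP reduces to forecasting when broadcasts are reliable and affect neither the traffic nor the feedback. A number of Max-Weight layers that depends only on $\epsilon$ brings both the sum AoI and the AoI reduction within a relative error $\epsilon+\mathcal O(1/\sqrt K)$ of the best causal policy, up to the forecasting error. A simulator makes this error negligible in polynomial time for fixed $\epsilon$, and the order $1/\sqrt K$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Open problems include the exact constant in front of $1/\sqrt K$, a better dependence on $\epsilon$, and feedback that the BS must request at a cost.

\appendices

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
We reduce from 2-2 set splitting. An instance has $m$ sets of size four on $n$ elements, and each element lies in one, two or three sets. A binary assignment \emph{splits} a set if exactly two of its elements receive $1$. There is a constant $\theta>0$ for which it is NP-hard to distinguish the following cases~\cite[Lemma~3.2]{spielman}, a result that builds on~\cite{guruswami}:
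\begin{itemize}
\item \textit{Yes:} some assignment splits all sets.
\item \textit{No:} every assignment leaves at least $\theta m$ sets unsplit.
\end{itemize}
Each set meets at most eight others. We can therefore color the sets greedily with nine colors so that sets of one color are disjoint. Assume first that $K$ is even.

\textit{Construction.} Let $G=4m\ge n$ and $T=4G$. Give each element $\nu$ its own slot $\alpha_\nu\in(G,2G]$, and each set $C$ its own slot $\beta_C\in(2G,3G]$. The areas are the pairs $(\nu,j)$ with $1\le j\le2K$, together with $K$ filler areas.

Choose one of the nine colors uniformly, and call its sets \emph{active}. For each set $C$, independently choose a uniform subset $\mathcal J_C\subseteq\{1,\dots,2K\}$ of size $K/2$. The feedback reveals these choices in slot $2G+1$ and is blank otherwise.

Put $\beta(\nu)=\beta_C$ if $\nu$ lies in an active set $C$, and $\beta(\nu)=3G$ otherwise. Area $(\nu,j)$ has one \emph{long} spell, $[\alpha_\nu-G+1,\,\beta(\nu)+G]$. In addition, each slot $t<T$ \emph{offers} some areas, and each offered area receives a batch of \emph{short} spells $[t,t+1]$:
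\begin{itemize}
\item Slot $\alpha_\nu$ offers the $2K$ areas $(\nu,j)$, with batches of size $2T^2$.
\item For active $C$, slot $\beta_C$ offers the $2K$ areas in $C\times\mathcal J_C$. The batch of $(\nu,j)$ has size $2T^2-G(\beta_C-\alpha_\nu+G)\ge T^2$.
\item Every other slot offers the fillers, with batches of size $2T^2$.
\end{itemize}
The traffic through slot $2G$ is deterministic, so the BS always knows the traffic to date. The instance has polynomial size, an efficient simulator, and $V^*\ge1$. In every realization, the number of windows is at most
\begin{equation}\label{eq:total}
12KT^3+2KnT^2\le13KT^3=832KG^3 .
\end{equation}

\textit{Conforming policies.} Call a policy \emph{conforming} if it broadcasts $K$ offered areas in every slot $t<T$. An offered broadcast saves one unit for each spell in its batch, hence at least $T^2$. Any other broadcast affects at most one long spell and saves at most $T^2/4$. Replacing unoffered broadcasts and idle capacity by offered broadcasts is causal and does not raise the cost. Some optimal deterministic policy is therefore conforming.

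Consider the long spell of $(\nu,j)$. A broadcast at $\alpha_\nu$ covers $G(\beta(\nu)-\alpha_\nu+G)$ of its windows, regardless of $j$. A broadcast at $\beta(\nu)$ covers the same number, and $G^2$ windows are common to both. Thus a broadcast in an active set slot saves a further $2T^2$ in total, less $G^2$ if the area was already broadcast in its element slot. Call the latter a \emph{repeat}. Every conforming policy has cost
\begin{equation}\label{eq:repeat}
J_0+G^2\,\E[\text{number of repeats}],
\end{equation}
where $J_0$ does not depend on the policy and is computable in polynomial time.

\textit{Yes case.} Give the copies $j\le K$ a splitting assignment, and the copies $j>K$ its complement. At $\alpha_\nu$, broadcast the $K$ copies in which $\nu$ has value $1$. Every active set slot then offers exactly $K$ areas that have not been broadcast. Hence $J^*=J_0$.

\textit{No case.} Fix a deterministic conforming policy. Its decisions in the element slots are fixed numbers $u_{\nu,j}\in\{0,1\}$ with $\sum_ju_{\nu,j}=K$. For a set $C$, let $z_j=\sum_{\nu\in C}u_{\nu,j}-2$. Then $|z_j|\le2$ and $\sum_jz_j=0$. Let $f_C$ be the fraction of copies with $z_j\ne0$. Each copy is an assignment, so $\sum_Cf_C\ge\theta m$.

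Put $S=\sum_{j\in\mathcal J_C}z_j$. If $C$ is active, only $K-S$ of its offered areas have not been broadcast, which forces at least $S^+$ repeats. Since $\E S=0$, we have $\E S^+=\E|S|/2$.

Generate $\mathcal J_C$ by drawing $K/2$ disjoint random pairs $(j_l,j_l')$ and choosing one member of each with a fair coin. Let $g_l=(z_{j_l}-z_{j_l'})/2$ and $A=\sum_lg_l^2\le2K$. Given the pairs, $S$ is a constant plus $\Xi=\sum_l\pm g_l$, with independent signs. The variable $\Xi$ is symmetric, with $\E\Xi^2=A$ and $\E\Xi^4\le3A^2$. By symmetry and H\"older's inequality, the conditional mean of $|S|$ is at least
\[
\E|\Xi|\ge\sqrt{A/3}\ge A/\sqrt{6K}.
\]
As $\sum_jz_j=0$, we have $\E[z_{j_l}z_{j_l'}]\le0$, so $\E g_l^2\ge f_C/2$ and $\E A\ge Kf_C/4$. It follows that $\E S^+\ge f_C\sqrt K/20$. Each set is active with probability $1/9$, so \eqref{eq:repeat} gives
\begin{equation}\label{eq:gap}
J^*\ge J_0+\frac{G^2\theta m\sqrt K}{180}=J_0+\frac{\theta G^3\sqrt K}{720}.
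\end{equation}

\textit{Distinguishing the cases.} Let $c$ be a sufficiently small multiple of $\theta$. By \eqref{eq:total}, in the Yes case a policy satisfying \eqref{eq:hard} exceeds $J_0$ by at most half the gap in \eqref{eq:gap}. In the No case, every policy exceeds $J_0$ by the whole gap. The cost of a single run is bounded by \eqref{eq:total}. Averaging $\mathcal O(K/\theta^2)$ simulated runs therefore separates the cases with probability at least $2/3$, and $\mathrm{NP}\subseteq\mathrm{BPP}$.

For odd $K\ge3$, build the instance for $K-1$, and add one area that is offered in every slot $t<T$ with a batch of size $4T^2$. No other broadcast saves as much, so an optimal policy always broadcasts this area. The bound $13KT^3$ still holds, and the gap shrinks by a factor of at most $\sqrt2$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:warm}}\label{app:warm}
Given a binary schedule $u$, cut each spell after every slot in which its area is broadcast, and call the pieces \emph{runs}. Let $R(u)$ be the sum of the squared run lengths. A run of length $n$ has ages $1,\dots,n$, so
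\begin{equation}\label{eq:runs}
J(u)=\bigl(\E R(u)+\mathcal N\bigr)/2 .
\end{equation}
The schedule $v^0$ can select the area of one of its own runs only in the last slot of that run. Hence $\sum_t\langle\Lambda^0(t),v^0(t)\rangle\le R(v^0)$.

Fix a run of $v^0$ of length $n$. Let $\tau_1<\dots<\tau_m$ be the positions in $\{1,\dots,n-1\}$ at which $u^*$ broadcasts its area. Put $\tau_0=0$, $\tau_{m+1}=n$ and $g_j=\tau_j-\tau_{j-1}$. Then
\[
3\tau_{j-1}^2+6g_j^2-2\tau_j^2=(\tau_{j-1}-2g_j)^2\ge0 .
\]
Summing over $j=1,\dots,m+1$ gives
\[
2n^2\le\sum_{j=1}^m\tau_j^2+6\sum_{j=1}^{m+1}g_j^2 .
\]
The first sum is at most the contribution of this run to $\sum_t\langle\Lambda^0(t),u^*(t)\rangle$. Over all runs of $v^0$, the pieces of lengths $g_j$ refine the runs of $u^*$, so their squares total at most $R(u^*)$. Taking expectations and applying \eqref{eq:mw},
\[
2\E R(v^0)\le\E R(v^0)+\mathcal E+6\E R(u^*).
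\]
The lemma now follows from \eqref{eq:runs}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}
Use a subscript $j$ for the clipped problem of frame $j$, whose first feedback symbol includes the earlier history. Its windows are the original windows that lie inside the frame. Hence $\sum_jJ_j^*\le J_T^*$ and $\sum_jJ_j^{\emptyset}\le J_T^{\emptyset}$. For $a\in[0,1]$, define
\begin{align*}
\psi_a(J,J')&\triangleq J+a\min\{J,J'-J\}\\
&=\min\{(1+a)J,\,(1-a)J+aJ'\}.
\end{align*}
This function is superadditive, nondecreasing in both arguments, and $2$-Lipschitz in $J$.

\textit{Windows inside a frame.} For $z\ge0$, we have $(1-(1-\sigma)z)^+\le(1-z)^++\sigma\chi(z)$. By \eqref{eq:X} and Proposition~\ref{prop:layers}, the windows inside frame $j$ contribute to $F(\bar x)$ at most
\[
\psi_{5\sigma}\bigl(F_j(x^L),J_j^{\emptyset}\bigr)\le\psi_{99\sigma}(J_j^*,J_j^{\emptyset})+6\mathcal E_j .
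\]

\textit{Windows across frames.} A window $(i,s,t)$ with $t-s\ge\ell$ has $\bar x(w)\ge1$ and contributes nothing. At most $BN_{\max}\ell^2$ shorter windows cross each frame boundary, so these contribute at most $\delta T/8$ in total. Altogether,
\[
F(\bar x)\le J_T^*+99\sigma V_T^*+6\sum_j\mathcal E_j+\delta T/8 .
\]
Since $396\sigma\le\epsilon$, Theorem~\ref{thm:round} gives
\begin{equation}\label{eq:frames}
J_T\le J_T^*+(\kappa_K+\epsilon)V_T^*+24\sum_j\mathcal E_j+\delta T/2 .
\end{equation}

\textit{Forecast errors.} By Assumption~\ref{ass:delay}, given the past, a label at slot $t$ is a function of $Y_{t+1},\dots,Y_{t+H+d}$ and fresh bits. Its entries lie in $[0,N_{\max}H^2]$. This function is the same in a rollout as in the real system, because the lower layers use $\mathbb Q$ in both. The bias of a rollout is therefore at most $N_{\max}H^2\,\mathrm{TV}_t$. Here $\mathrm{TV}_t$ is the total variation distance between the conditional laws of those $H+d$ symbols under $\mathbb P$ and $\mathbb Q$. Adding the sampling error as in \eqref{eq:mc},
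\[
\sum_j\mathcal E_j\le2KN_{\max}H^2\Bigl(T\sqrt{B/M}+\sum_{t=1}^T\E\,\mathrm{TV}_t\Bigr).
\]
By the chain rule, the expected relative entropy between those conditional laws is $D_{t+H+d}-D_t$. These differences sum to at most $(H+d)D_{T+H+d}$. Pinsker's inequality and the Cauchy--Schwarz inequality then give
\[
\sum_{t=1}^T\E\,\mathrm{TV}_t\le\sqrt{(H+d)\,T\,D_{T+H+d}/2}.
\]
Take $M=\lceil B(96KN_{\max}H^2/\delta)^2\rceil$ and substitute into \eqref{eq:frames}. Since $48/\sqrt2<34$, this proves \eqref{eq:learn}. The time bound is \eqref{eq:time} with $H$ in place of $T$. \hfill$\blacksquare$

\end{document}
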